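\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sharp Limits of the Ray Test for Pathological\\ Linear Fractional Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear fractional vector optimization problem is pathological if it has efficient solutions, but none of them is properly efficient in the sense of Geoffrion. A test of Huong and Yen detects this behavior along a single ray. We determine how far the test can be improved when the closed convex constraint set $K\subset\R^n$ and the denominators are fixed and a null set of numerators is neglected. In this generic sense, the test is exact for all denominators if and only if, in the cone of affine functions nonnegative on $K$, every face containing a function positive on $K$ is exposed. All polyhedra have this property. If $K$ is given by linear inequalities and $q$ convex polynomial inequalities of degree at most $D$, with $D$ even, then polynomial curves of degree at most $D^{\min\{q,n-1\}}$ give a generically exact test, and this bound cannot be lowered. For $m$ criteria with standard Gaussian numerators, the probability of a pathological problem missed by the ray test is at most $1-2^{1-m}$, and this value is attained.
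\end{abstract}

\section{Introduction}\label{S1}

An efficient solution of a vector optimization problem is properly efficient in the sense of Geoffrion~\cite{Ge} if no gain in one criterion can be bought at an arbitrarily small relative loss in the others. Every efficient solution of a linear problem has this property~\cite{Is}. Choo~\cite{Ch} proved the same for \emph{linear fractional vector optimization problems} (LFVOPs) on bounded polyhedra. The assertion fails on unbounded polyhedra, where sufficient conditions for proper efficiency were found in~\cite{HWYY,HYY1,HYY2}.

Huong and Yen~\cite{HY} studied the opposite extreme, the \emph{pathological} problems, in which every efficient solution is improper. Their Theorem~2 says that this happens if, along some feasible ray, one criterion tends to $-\infty$ and none tends to $+\infty$. We call this hypothesis the \emph{ray test}. Their Theorem~3 gives a necessary condition for the presence of an improper solution. They asked how the gap between the two theorems can be reduced, and whether proper and improper solutions can coexist \cite[Questions~1 and~2]{HY}.

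For general nonconvex problems, the existence of properly efficient solutions has been derived from a condition on the recession cone of the image set, combined with a closedness assumption (Henig~\cite{He}), with properness of the objective map at its sublevels (Kim, Mordukhovich, Pham and Tuyen \cite[Theorem~4.2]{KMPT}), or with nondegeneracy at infinity of a polynomial objective (Jiao, Lee and Pham~\cite{JLP}). These assumptions are restrictive for LFVOPs. For instance, if all the denominators grow along some feasible ray, then the objective is bounded on that ray, so it is not a proper map for any choice of the numerators.

In this paper we measure how much the ray test misses. We fix a closed convex set $K\subset\R^n$ and denominators that are positive on $K$, and we let the numerators vary. Apart from countably many Lipschitz hypersurfaces of numerators, we find all the pathological problems among those having an efficient solution. This yields three sharp results.

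First, the ray test is generically exact for all denominators precisely when $K$ satisfies a facial exposedness condition. Polyhedra satisfy it. So, in its original setting, Theorem~2 of~\cite{HY} can be improved only on a set of numerators of codimension at least one, and codimension one does occur. Second, if $K$ is given by linear inequalities and $q$ convex polynomial inequalities of degree at most $D$, with $D$ even, then generic exactness is restored by polynomial curves of degree at most $D^{\min\{q,n-1\}}$. For suitable sets $K$, this degree is necessary on an open set of bicriteria problems. Third, for $m$ criteria with standard Gaussian numerators, the largest possible probability of a pathological problem that fails the ray test is $1-2^{1-m}$. One convex quadratic constraint is enough to reach this value, whereas the probability is zero on every polyhedron.

Section~\ref{S2} collects definitions and auxiliary facts. Section~\ref{S3} describes the pathological problems for generic numerators. The sets on which the ray test is generically exact are characterized in Section~\ref{S4}, which also contains the comparison with~\cite{HY}. The bounds on the degree and on the probability are proved in Section~\ref{S5}. Section~\ref{S6} closes with two questions.

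\section{Preliminaries}\label{S2}

Throughout, $K\subset\R^n$ is a nonempty closed convex set with recession cone $0^+K$. Norms are Euclidean, inequalities between vectors are componentwise, and $\ri$ denotes the relative interior. We use two facts from \cite[Theorems~8.2 and~8.4]{Ro} without further mention. If $x^k\in K$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$, then $v\in0^+K$. A nonempty closed convex set is bounded if and only if its recession cone is $\{0\}$.

Let $m\ge2$ and $I=\{1,\dots,m\}$. For $i\in I$, put
\[
f_i(x)=\frac{p_i(x)}{d_i(x)},\qquad p_i(x)=a_i^Tx+\alpha_i,\qquad d_i(x)=b_i^Tx+\beta_i .
\]
\emph{The denominators $d_i$ are always assumed to be positive on $K$.} The numerators form a point $p=(a_i,\alpha_i)_{i\in I}$ of the space $\Pi=\R^{m(n+1)}$. With $f=(f_1,\dots,f_m)$, consider the problem
\[
{\rm (VP)}\qquad\qquad \text{Minimize } f(x)\ \text{ subject to } x\in K.
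\]
A point $\bar x\in K$ is \emph{efficient} if no $x\in K$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. The set of efficient points is denoted by $E$. If a \emph{sublevel set} $\{x\in K: f(x)\le f(x^0)\}$ with $x^0\in K$ is bounded, then $E\neq\emptyset$, because a minimizer of $\sum_i f_i$ on that set is efficient.

The largest gain and the largest loss in passing from $\bar x$ to $x$ are
\[
G(\bar x,x)=\max_{i\in I}\big(f_i(\bar x)-f_i(x)\big),\qquad
L(\bar x,x)=\max_{i\in I}\big(f_i(x)-f_i(\bar x)\big).
\]
In these terms, the definition in~\cite{Ge} takes the following form.

\begin{definition}
A point $\bar x\in K$ is \emph{properly efficient} if there is $M>0$ such that
\begin{equation}\label{proper}
G(\bar x,x)\le M\,L(\bar x,x)\qquad(\forall x\in K).
\end{equation}
Such points are efficient, and their set is denoted by $E^{Ge}$. We call (VP) \emph{pathological} if $E\ne\emptyset$ and $E^{Ge}=\emptyset$.
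\end{definition}

The term comes from~\cite{HY}; we require $E\neq\emptyset$ to exclude vacuous cases.

If $d(x)=b^Tx+\beta$ is positive on $K$, then $b^Tv\ge0$ on $0^+K$. Put
\[
F(d)=\{v\in0^+K: b^Tv=0\},\qquad F_i=F(d_i),\qquad I(v)=\{i\in I: v\in F_i\}.
\]
The \emph{ray test}, that is, the hypothesis of \cite[Theorem~2]{HY}, reads as follows.
\begin{itemize}
\item[(R)] There is $v\in0^+K$ such that $a_j^Tv\le0$ for all $j\in I(v)$ and $a_i^Tv<0$ for some $i\in I(v)$.
\end{itemize}

\begin{definition}
A curve $\gamma:[0,\infty)\to K$ is a \emph{witness} for (VP) if
\[
\mu(t):=-\min_{i\in I}f_i(\gamma(t))\to+\infty\quad\text{as }t\to\infty,
\qquad
\limsup_{t\to\infty}\frac{\max_{i\in I}f_i(\gamma(t))}{\mu(t)}\le0 .
\]
\end{definition}

A witness violates~\eqref{proper} for every $\bar x$ and $M$, so it proves that $E^{Ge}=\emptyset$. Let $x\in K$ and $v\in0^+K$. For $t\ge0$, the function $f_i(x+tv)$ is bounded if $i\notin I(v)$, and it equals $f_i(x)+t\,a_i^Tv/d_i(x)$ if $i\in I(v)$. Hence \emph{{\rm (R)} holds if and only if some ray is a witness}.

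The \emph{degree} of a polynomial curve is the largest degree of its coordinates. The leading coefficient of a nonconstant polynomial curve $\gamma:[0,\infty)\to K$ belongs to $0^+K\setminus\{0\}$.

\begin{definition}
A subset of $\Pi$ is \emph{thin} if it can be covered by countably many Lipschitz hypersurfaces, that is, graphs of Lipschitz functions over hyperplanes.
\end{definition}

A thin set has Lebesgue measure zero, is of the first category, and has Hausdorff dimension at most $\dim\Pi-1$. We recognize thin sets by a version of the classical cone criterion (cf.\ \cite[Chapter~15]{Ma}).

\begin{lemma}\label{Lthin}
Let $X\subset\Pi$. Suppose that for each $p\in X$ there are $e\in\Pi\setminus\{0\}$ and $\eta>0$ such that $p+te'\notin X$ whenever $0<t<\eta$ and $\|e'-e\|<\eta$. Then $X$ is thin.
\end{lemma}

\begin{proof}
We may take $e$ and $\eta$ rational. Thus $X$ is a countable union of sets $X'$ such that all the points of $X'$ share one pair $(e,\eta)$ and the diameter of $X'$ is less than $\eta\|e\|$. Let $p,p'\in X'$. After exchanging them if necessary, write $p'-p=te+u$ with $u\perp e$ and $0\le t<\eta$. If $t>0$, then $p+t(e+u/t)\in X$, whence $\|u\|\ge\eta t$. So $X'$ is the graph of a Lipschitz function on a subset of $e^\perp$. Such a function has a Lipschitz extension to $e^\perp$.
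\end{proof}

The last two lemmas of this section are known.

\begin{lemma}[See \cite{Is}]\label{LIs}
If $\bar x$ is efficient for affine criteria $h_1,\dots,h_m$ on a polyhedron, then $\bar x$ minimizes $\sum_i\lambda_ih_i$ on that polyhedron for some $\lambda_1,\dots,\lambda_m>0$.
\end{lemma}

\begin{lemma}\label{Lpoly}
Let $S\neq\emptyset$ be defined by finitely many inequalities $g_l(x)\le0$, where the $g_l$ are convex polynomials on $\R^n$.
\begin{itemize}
\item[\rm(i)] An affine function that is bounded below on $S$ attains its infimum on $S$.
\item[\rm(ii)] For each $v\in0^+S$ there are $\sigma_l\ge0$ such that $g_l(x+tv)=g_l(x)-\sigma_lt$ for all $x\in\R^n$ and $t\in\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (i) is a special case of the Frank--Wolfe type theorem of Belousov and Klatte~\cite{BK}. For (ii), \cite[Theorem~8.6]{Ro} shows that $t\mapsto g_l(x+tv)$ is nonincreasing for every $x$. A nonincreasing convex polynomial on $\R$ is affine. Its slope does not depend on $x$, by \cite[Theorem~8.5]{Ro}.
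\end{proof}

\section{A Generic Alternative}\label{S3}

We order the criteria by the size of their denominators. Write $i\preceq j$ if $d_i/d_j$ is bounded on $K$. This is a preorder on $I$, and $i\preceq j$ implies $F_j\subset F_i$. An equivalence class $J$ of this preorder is a \emph{minimal class} if $k\preceq j$ and $j\in J$ imply $k\in J$. Every index lies above some minimal class. The cone $F_j$ is the same for all $j\in J$, and we denote it by $F_J$. Consider two mutually exclusive conditions on the numerators.
\begin{itemize}
\item[(P)] There are a minimal class $J$ and $v\in F_J$ such that $a_j^Tv<0$ for all $j\in J$.
\item[(N)] For every minimal class $J$ and every $v\in F_J\setminus\{0\}$, one has $\max_{j\in J}a_j^Tv>0$.
\end{itemize}

\begin{theorem}\label{T1}
Fix a nonempty closed convex set $K$ and the denominators.
\begin{itemize}
\item[\rm(i)] If {\rm(P)} holds, then $E^{Ge}=\emptyset$.
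\item[\rm(ii)] There is a thin set $X\subset\Pi$ such that, if $p\notin X$ and {\rm(P)} fails, then {\rm(N)} holds and $f(E^{Ge})$ is dense in $f(E)$.
\end{itemize}
In particular, if $p\notin X$ and $E\ne\emptyset$, then {\rm(VP)} is pathological if and only if {\rm(P)} holds.
\end{theorem}

The proof needs two lemmas. For $x\in K$, put
\[
w(x)=\frac{1+\|x\|}{\min_{i\in I}d_i(x)} .
\]
This function is continuous and bounded away from zero on $K$, and $|f_i(x)|\le\|p\|\,w(x)$ for all $i$. The first lemma is obtained by normalizing an unbounded sequence, as in the proof of \cite[Theorem~3]{HY}.

\begin{lemma}\label{Lcoer}
If {\rm(N)} holds, then there are $c,C>0$ such that $\max_i f_i(x)\ge c\,w(x)-C$ for all $x\in K$.
\end{lemma}

\begin{proof}
Otherwise there are $x^k\in K$ with
\begin{equation}\label{bad}
\max_{i\in I} f_i(x^k)<k^{-1}w(x^k)-k\qquad(k=1,2,\dots).
\end{equation}
Then $k<(\|p\|+1)w(x^k)$. So $w(x^k)\to\infty$, and therefore $\|x^k\|\to\infty$. Passing to a subsequence, we may assume that $x^k/\|x^k\|\to v\in0^+K\setminus\{0\}$ and that the smallest denominator at $x^k$ is $d_i(x^k)$ for a fixed $i$. Since $w(x^k)\to\infty$, we have $b_i^Tv=0$.

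Let $J$ be a minimal class below $i$. Then $v\in F_i\subset F_J$, and (N) gives $j\in J$ with $a_j^Tv>0$. In the product
\[
\frac{f_j(x^k)}{w(x^k)}=\frac{p_j(x^k)}{1+\|x^k\|}\cdot\frac{d_i(x^k)}{d_j(x^k)},
\]
the first factor tends to $a_j^Tv$. The second is bounded away from zero, because $j\preceq i$. This contradicts~\eqref{bad}.
\end{proof}

Even under (N), minimizing sequences of a scalarized problem may escape to infinity. The next lemma prevents this by lowering the constants $\alpha_i$, which improves each feasible point but does not change the limiting values of $f$ along unbounded sequences with bounded $w$. The final step uses the augmented Tchebycheff function of Steuer and Choo~\cite{SC}.

\begin{lemma}\label{Lpert}
Suppose that $p$ satisfies {\rm(N)} and $\bar x\in E$. Let $e\in\Pi$ be the point whose numerators all equal the constant $-1$. Then there is $\eta>0$ with the following property. If $0<t<\eta$ and $\|e'-e\|<\eta$, then the problem with numerators $p+te'$, whose objective is denoted by $f'$, has a properly efficient solution $x'$ with $f'(x')<f(\bar x)$.
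\end{lemma}

\begin{proof}
Put $y=f(\bar x)$. With $c,C$ from Lemma~\ref{Lcoer}, set
\[
C_1=C+\|y\|,\qquad W=\frac{2C_1}{c},\qquad \sigma=\frac1{2\max_i d_i(\bar x)},\qquad
\eta=\min\Big\{1,\ \frac c4,\ \frac1{2(1+\|\bar x\|)},\ \frac{\sigma}{4W}\Big\}.
\]
Fix $t$ and $e'$ as in the statement, and let $\varphi(x)=\max_i(f'_i(x)-y_i)$. We have
\[
f_i'(x)=f_i(x)+t\,\frac{-1+u_i(x)}{d_i(x)},\qquad\text{where } |u_i(x)|\le\eta(1+\|x\|).
\]
It follows that $\varphi(\bar x)\le-t\sigma$ and
\begin{equation}\label{phi1}
\varphi(x)\ge L(\bar x,x)-t\,w(x)\Big(\eta+\frac1{1+\|x\|}\Big)\qquad(\forall x\in K).
\end{equation}
Lemma~\ref{Lcoer} gives $L(\bar x,x)\ge c\,w(x)-C_1$. Since $\eta\le1$ and $t<c/4$, we obtain
\begin{equation}\label{phi2}
\varphi(x)\ge\frac c2\,w(x)-C_1\qquad(\forall x\in K).
\end{equation}

The closed set $S=\{x\in K:\varphi(x)\le-t\sigma/2\}$ contains $\bar x$. Let $x\in S$. By~\eqref{phi2}, $w(x)\le W$. Since $\bar x$ is efficient, $L(\bar x,x)\ge0$. So~\eqref{phi1} yields
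\[
\frac\sigma2\le W\eta+\frac W{1+\|x\|}\le\frac\sigma4+\frac W{1+\|x\|}.
\]
Therefore $S$ is compact.

Put $\Sigma(x)=\sum_i(f_i'(x)-y_i)$. Since $|\Sigma|$ is bounded on $K$ by a multiple of $w$, \eqref{phi2} gives $|\Sigma|\le C_2(\varphi+C_1)$ for some $C_2>0$. Choose $\varepsilon>0$ with $\varepsilon C_2<1$ and $\varepsilon C_1C_2<t\sigma/2$, and let $\psi=\varphi+\varepsilon\Sigma$. For $x\in K\setminus S$,
\[
\psi(x)\ge(1-\varepsilon C_2)\varphi(x)-\varepsilon C_1C_2>-t\sigma\ge\psi(\bar x).
\]
Hence $\psi$ attains its minimum over $K$ at a point $x'\in S$. In particular, $f'(x')<y$.

Finally, let $x\in K$, and let $G'$ and $L'$ be the largest gain and loss for $f'$ in passing from $x'$ to $x$. Then
\[
0\le\psi(x)-\psi(x')\le L'+\varepsilon\big((m-1)L'-G'\big).
\]
Thus $x'$ satisfies~\eqref{proper} for $f'$ with $M=m-1+\varepsilon^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
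(i) Let $J$ and $v$ be as in (P). If $J=I$, then (R) holds and we are done. Assume that $J\ne I$, and fix $i\in J$ and $T>0$. For $k\notin J$, the ratio $d_k/d_i$ is unbounded on $K$ by the minimality of $J$. So there is $x^k\in K$ with $d_k(x^k)\ge mT\,d_i(x^k)$. Let
\[
x=\sum_{k\notin J}\frac{\theta}{d_i(x^k)}\,x^k,
\]
where $\theta>0$ is chosen so that the weights add up to one. Then $x\in K$, $d_i(x)\le m\theta$, and $d_k(x)\ge mT\theta\ge T\,d_i(x)$ for all $k\notin J$.

Along the ray $x+tv$, the criteria $f_j$ with $j\in J$ decrease and no denominator decreases. Put $\kappa=\max_{k\in I}|a_k^Tv|$. For any $\bar x\in K$ we get, as $t\to\infty$,
\[
G(\bar x,x+tv)\ge\frac{|a_i^Tv|}{d_i(x)}\,t+O(1),\qquad
L(\bar x,x+tv)\le\frac{\kappa}{T\,d_i(x)}\,t+O(1).
\]
If $\bar x$ satisfied~\eqref{proper}, we would have $0<|a_i^Tv|\le M\kappa/T$ for every $T>0$, which is impossible.

(ii) Let $X_*$ be the set of numerators satisfying neither (P) nor (N). For $p\in X_*$ there are a minimal class $J$ and a unit vector $v\in F_J$ with $a_j^Tv\le0$ for all $j\in J$. Let $e\in\Pi$ have all its numerators equal to $-v^Tx$. Then $p+te'$ satisfies (P) whenever $t>0$ and $\|e'-e\|<1$. By Lemma~\ref{Lthin}, $X_*$ is thin.

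For $r\in\mathbb Q^m$, let $X_r$ be the set of numerators satisfying (N) for which some efficient solution has $f(x)<r$, but no properly efficient solution does. By Lemmas~\ref{Lpert} and~\ref{Lthin}, $X_r$ is thin. So $X=X_*\cup\bigcup_rX_r$ is thin.

Suppose that $p\notin X$ and (P) fails. Then (N) holds. Given $\bar x\in E$, we can find $x^k\in E^{Ge}$ with $f_i(x^k)<f_i(\bar x)+1/k$ for all $i\in I$ and $k\ge1$. It remains to show that $f(\bar x)$ is a cluster point of $\{f(x^k)\}$.

If $\{x^k\}$ has a cluster point $x^*$, then $f(x^*)\le f(\bar x)$, and equality holds by efficiency. Otherwise we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v\in0^+K$. By Lemma~\ref{Lcoer}, $\{w(x^k)\}$ is bounded, so $b_i^Tv>0$ for every $i$. Thus
\[
f_i(x^k)\to z_i:=\frac{a_i^Tv}{b_i^Tv}\le f_i(\bar x),\qquad
f_i(\bar x+v)=\frac{d_i(\bar x)f_i(\bar x)+(b_i^Tv)z_i}{d_i(\bar x)+b_i^Tv}.
\]
Since $\bar x+v\in K$ and $\bar x$ is efficient, $z_i=f_i(\bar x)$ for all $i$.
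\end{proof}

Condition (N) alone does not rule out pathology, so the sets $X_r$ are needed.

\begin{example}
Let $K=\{x\in\R^3: x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and $f(x)=(x_1+x_3,\,x_2)/(1+x_3)$. Here $F_1=F_2=\{0\}$, so (N) holds. The set $f(K)$ consists of the origin and the open unit disc centered at $(1,0)$. Its only efficient point is the origin, where~\eqref{proper} fails. Hence the problem is pathological.
\end{example}

\section{Exactness of the Ray Test}\label{S4}

We say that the ray test is \emph{generically exact on $K$} if, for every $m\ge2$ and every choice of denominators, the numerators for which (VP) is pathological and (R) fails form a thin set.

Let $\mathcal A(K)$ be the convex cone of affine functions on $\R^n$ that are nonnegative on $K$. A face of this cone is \emph{exposed} if it is the zero set in $\mathcal A(K)$ of a linear functional that is nonnegative on $\mathcal A(K)$. In particular, the whole cone is an exposed face.

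\begin{theorem}\label{T2}
For a nonempty closed convex set $K\subset\R^n$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] The ray test is generically exact on $K$.
\item[\rm(ii)] If affine functions $d,d'$ are positive on $K$ and $F(d)\subset F(d')$, then $d'/d$ is bounded on $K$.
\item[\rm(iii)] Every face of $\mathcal A(K)$ that contains a function positive on $K$ is exposed.
\end{itemize}
If these conditions hold, then {\rm(P)} implies {\rm(R)}. If they fail, then there are denominators and a nonempty open set of numerators for which {\rm(VP)} is pathological and {\rm(R)} fails. Here one can take $m=2$ if $K$ contains no line, and $m=n+2$ in general.
\end{theorem}

\begin{proof}
(ii)$\Rightarrow$(i). Let $J$ and $v$ be as in (P), and let $i\in J$. For $k\notin J$, the ratio $d_k/d_i$ is unbounded, so (ii) provides $v^k\in F_J\setminus F_k$. For small $\varepsilon>0$, the vector $v'=v+\varepsilon\sum_{k\notin J}v^k$ satisfies $I(v')=J$ and $a_j^Tv'<0$ for all $j\in J$. Thus (P) implies (R), and (i) follows from Theorem~\ref{T1}.

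(i)$\Rightarrow$(ii). Suppose that $F(d)\subset F(d')$ and $d'(x^k)/d(x^k)\to\infty$ for some $x^k\in K$. Then $\|x^k\|\to\infty$ and $d(x^k)/\|x^k\|\to0$. So any cluster point $v$ of $\{x^k/\|x^k\|\}$ lies in $F(d)\setminus\{0\}$. Take
\[
d_1=d,\qquad d_2=\dots=d_m=d+d'.
\]
Then $F_i=F(d)$ for all $i$, and $\{1\}$ is a minimal class. Fix $x^0\in K$ and consider the numerators satisfying
\[
a_1^Tv<0,\qquad \max_{j\ge2}a_j^Tu>0\quad(\forall u\in0^+K\setminus\{0\}),\qquad p_j(x^0)<0\quad(\forall j\ge2).
\]
They form an open set. It is nonempty for $m=n+2$, because $n+1$ vectors can positively span $\R^n$. If $K$ contains no line, it is nonempty for $m=2$, because $0^+K$ is then a pointed closed convex cone.

For these numerators (P) holds, so $E^{Ge}=\emptyset$. The sublevel set at $x^0$ is contained in $\{x\in K:p_j(x)\le0\ \forall j\ge2\}$, whose recession cone is $\{0\}$. Hence $E\ne\emptyset$. If $u\neq0$ and $I(u)\ne\emptyset$, then $I(u)=I$ and $a_j^Tu>0$ for some $j$. Therefore (R) fails. A nonempty open set is not thin, so (i) fails.

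(ii)$\Leftrightarrow$(iii). Identify $b^Tx+\beta$ with $(b,\beta)$. Then $\mathcal A(K)$ and the closed convex cone
\[
\widehat K=\{(tx,t):t>0,\ x\in K\}\cup\big(0^+K\times\{0\}\big)
\]
are dual to each other. The smallest face and the smallest exposed face of $\mathcal A(K)$ containing $d$ are, respectively,
\begin{align*}
\Phi(d)&=\{d'\in\mathcal A(K): Md-d'\in\mathcal A(K)\text{ for some }M>0\},\\
\Phi^e(d)&=\{d'\in\mathcal A(K): d'\text{ is orthogonal to }\widehat K\cap d^\perp\}.
\end{align*}
Let $d$ be positive on $K$. Then $\widehat K\cap d^\perp=F(d)\times\{0\}$. Moreover, a function $d'\in\mathcal A(K)$ belongs to either of these faces if and only if the positive function $d+d'$ does. So (ii) says that $\Phi^e(d)=\Phi(d)$ for every $d$ positive on $K$. Finally, every face containing a positive function is of the form $\Phi(d)$ with $d$ positive: take for $d$ the sum of that function and a relative interior point of the face.
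\end{proof}

\begin{remark}
If $K$ is a polyhedron, then $\mathcal A(K)$ is polyhedral and (iii) holds. If $K$ is a closed convex cone with dual cone $K^*$, then $\mathcal A(K)=K^*\times\R_+$, and (iii) means that all the faces of $K^*$ are exposed. So the ray test is generically exact on second-order cones and on cones of positive semidefinite matrices. One additional linear inequality can destroy this property. On the cone of positive semidefinite $2\times2$ matrices $(x_{ij})$ with $x_{12}\ge0$, the functions $d=1+x_{11}$ and $d'=1+x_{12}$ violate (ii).
\end{remark}

For polyhedra, Choo's argument~\cite{Ch} turns the density in Theorem~\ref{T1} into equality.

\begin{corollary}\label{C1}
Fix a nonempty polyhedron $K$ and the denominators. For all numerators outside a thin set, either {\rm(R)} holds and $E^{Ge}=\emptyset$, or {\rm(N)} holds and $E^{Ge}=E$.
\end{corollary}

\begin{proof}
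By Theorems~\ref{T1} and~\ref{T2}, it suffices to show that (N) implies $E^{Ge}=E$. Let $\bar x\in E$ and $y=f(\bar x)$. Then $\bar x$ is efficient for the affine criteria $p_i-y_id_i$. Lemma~\ref{LIs} gives $\lambda_i>0$ with
\[
\sum_{i\in I}\lambda_id_i(x)\big(f_i(x)-y_i\big)\ge0\qquad(\forall x\in K).
\]
Since $L(\bar x,x)\ge0$ and each ratio $d_j/d_i$ is bounded by a multiple of $w$, it follows that $G(\bar x,x)\le C'w(x)L(\bar x,x)$ for a constant $C'$. This proves~\eqref{proper} on the set where $w(x)\le2(C+\|y\|)/c$. On the rest of $K$, Lemma~\ref{Lcoer} gives $L(\bar x,x)\ge c\,w(x)/2$, while $G(\bar x,x)$ is bounded by a multiple of $w(x)$.
\end{proof}

This settles \cite[Question~1]{HY} up to a thin set. Outside that set, the existence of a single improperly efficient solution already implies the hypothesis of \cite[Theorem~2]{HY}. So, generically, the whole gap lies on the side of the necessary condition in \cite[Theorem~3]{HY}.

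The next two examples show that the exceptional set in Corollary~\ref{C1} can contain a relatively open part of a hyperplane, for two different reasons. Thus its dimension bound $\dim\Pi-1$ cannot be lowered. We write $a_i=(a_{i1},a_{i2})$.

\begin{example}
Let $K=\R^2_+$, $d_1=d_2=1$ and $d_3=1+x_2$. Take any numerators with
\[
a_{21}=0,\qquad a_{11}<0,\qquad a_{22}>0,\qquad a_{31}>0 .
\]
An upper bound on $f_2$ bounds $x_2$, and then an upper bound on $f_3$ bounds $x_1$. So $E\ne\emptyset$. Along $\gamma(t)=(t^2,t)$ we have $f_1=a_{11}t^2+O(t)$, $f_2=O(t)$ and $f_3=O(t)$. Hence $\gamma$ is a witness and (VP) is pathological. However, (R) fails: a direction $v$ with $v_2>0$ is excluded by the second criterion, and a direction $(v_1,0)$ with $v_1>0$ by the third.
\end{example}

\begin{example}
Let $K=\R^2_+$, $d_1=1$ and $d_2=1+x_2$. Take any numerators with
\[
a_{12}=0,\qquad a_{11}>0>a_{21},\qquad \alpha_2>a_{22}.
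\]
Translations and positive rescalings of the criteria do not change $E$ or $E^{Ge}$. So we may assume that
\[
f_1(x)=x_1,\qquad f_2(x)=\frac{\xi-x_1}{1+x_2},\qquad\text{where }\ \xi=\frac{\alpha_2-a_{22}}{|a_{21}|}>0 .
\]
The point $(\xi,0)$ is efficient, because $x_1\le\xi$ implies $f_2(x)\ge0$, with equality only if $x_1=\xi$. It is improper, since passing to $(0,t)$ gives $G=\xi$ and $L=\xi/(1+t)$.

Now let $\bar x=(2\xi,0)$. If $x_1\ge\xi$, then $f_1(x)+f_2(x)\ge\xi=f_1(\bar x)+f_2(\bar x)$, so $G\le L$. If $x_1<\xi$, then $G\le2\xi$ and $L\ge\xi$. Hence $\bar x\in E^{Ge}$. Thus the problems asked for in \cite[Question~2]{HY} exist, although by Corollary~\ref{C1} their numerators always form a thin set.
\end{example}

\section{Sharp Bounds beyond Polyhedra}\label{S5}

When rays do not suffice, it is natural to try polynomial curves. For convex polynomial constraints, we find the exact degree that is needed.

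\begin{theorem}\label{T3}
Let $n\ge1$, $q\ge0$, let $D\ge2$ be even, and put $\Delta=D^{\min\{q,n-1\}}$. Consider the nonempty sets $K\subset\R^n$ defined by finitely many linear inequalities and at most $q$ inequalities $g_l(x)\le0$, where the $g_l$ are convex polynomials on $\R^n$ of degree at most $D$.
\begin{itemize}
\item[\rm(i)] For every such $K$, all denominators, and all numerators outside a thin set, a pathological problem has a polynomial witness of degree at most $\Delta$.
\item[\rm(ii)] If $\Delta>1$, there are such a set $K$, two denominators, and a nonempty open set of numerators for which {\rm(VP)} is pathological and has no polynomial witness of degree less than $\Delta$.
\end{itemize}
\end{theorem}

For the upper bound we construct the curve by discarding, one step at a time, the constraints that become slack along a recession direction. Recursions of this type, and chains of inequalities like those in~\eqref{tower} below, are familiar from error bounds for convex quadratic systems~\cite{WP} and from facial reduction~\cite{LP}.

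\begin{lemma}\label{Lcurve}
Let $S$ be a set of the kind considered in Theorem~\ref{T3}, let $Q=0^+S$, and let $v\in\ri Q$ be nonzero. There is a polynomial curve $\gamma:[0,\infty)\to S$ of degree $\nu$, where $1\le\nu\le D^{\min\{q,\,n-\dim Q\}}$, with the following properties. Its leading coefficient is a positive multiple of $v$, and $h(\gamma(t))\to+\infty$ for every affine function $h$ that is bounded below and unbounded above on $S$.
\end{lemma}

\begin{proof}
We use induction on $q$. Write all the constraints of $S$, including the linear ones, as $g_l\le0$, and take $\sigma_l$ from Lemma~\ref{Lpoly}(ii). Let $S'$ be defined by the constraints with $\sigma_l=0$. Then $S'=S+\R v$. Since $v\in\ri Q$,
\[
Q':=0^+S'\supset Q+\R v=\spn Q .
\]
Let $h$ be as in the statement, with linear part $h_0$. Then $h_0\ge0$ on $Q$. If $h_0(v)>0$, then $h\to+\infty$ along every nonconstant polynomial curve whose leading coefficient is a positive multiple of $v$. If $h_0(v)=0$, then $h_0$ vanishes on $\spn Q$ and $h(S')=h(S)$.

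\emph{Case 1: $Q'=\spn Q$.} Then $S'$ is the sum of the subspace $Q'$ and the compact set $S'\cap(Q')^\perp$. If $h_0(v)=0$, then $h$ is bounded on $S'$, contrary to its choice. So $h_0(v)>0$ for all the functions in question, and any ray $x+tv$ with $x\in S$ will do.

\emph{Case 2: $Q'\ne\spn Q$.} Then $\dim Q'>\dim Q$. We claim that some nonaffine $g_l$ has $\sigma_l>0$. Suppose not, and let $u\in Q'$. For large $\tau$, the vector $u+\tau v$ lies in $Q'$, and every discarded function $g_l$, being affine, decreases in this direction. So $u+\tau v\in Q$ and $u\in\spn Q$, a contradiction. In particular, this case does not occur when $q=0$.

Thus $S'$ has at most $q-1$ nonaffine constraints. Apply the induction hypothesis to $S'$ and any nonzero vector in $\ri Q'$. We obtain a curve $\widetilde\gamma$ of degree $\widetilde\nu\le D^{\min\{q-1,\,n-\dim Q-1\}}$. Put $\nu=D\widetilde\nu$ and
\[
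\gamma(t)=\widetilde\gamma(t)+B(1+t^{\nu})v,\qquad B>0 .
\]
Then $g_l(\gamma(t))=g_l(\widetilde\gamma(t))-B\sigma_l(1+t^\nu)$. If $\sigma_l=0$, this is nonpositive for $t\ge0$. If $\sigma_l>0$, the same holds for large $B$, because $g_l\circ\widetilde\gamma$ has degree at most $\nu$. So $\gamma$ lies in $S$. Its degree is $\nu$ and its leading coefficient is $Bv$. Finally, if $h_0(v)=0$, then $h$ is bounded below and unbounded above on $S'$, so $h(\gamma(t))=h(\widetilde\gamma(t))\to+\infty$.
\end{proof}

Both lower bounds of this section come from one family of sets. For $r,s\ge1$ and even $D\ge2$, let
\begin{equation}\label{tower}
K_{r,s}=\Big\{(u,z)\in\R^r\times\R^s:\ u\ge0,\ \ z_1\ge\sum_{k=1}^ru_k^D,\ \ z_{l+1}\ge z_l^D\ \ (1\le l<s)\Big\}.
\end{equation}
This set has $s$ nonaffine constraints. Its recession cone is $\R_+\hat v$, where $\hat v=(0,\dots,0,1)$.

\begin{lemma}\label{Ltower}
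Let $K=K_{r,s}$. Suppose that the denominators depend only on $u$ and that $a_j^T\hat v>0$ for some $j$. Then $E\neq\emptyset$, and there is no polynomial witness of degree less than $D^s$.
\end{lemma}

\begin{proof}
Since $b_j^T\hat v=0$, the criterion $f_j$ tends to $+\infty$ along every ray in $K$. The sublevel sets are closed and convex, so they are bounded, and $E\ne\emptyset$.

Let $\gamma(t)=(u(t),z(t))$ be a polynomial curve in $K$ of degree $\nu<D^s$. A constant curve is not a witness, so let $\nu\ge1$. On $K$ we have $z_s\ge u_k^{D^s}$ for every $k$. Hence $u(t)$ is constant, and so are the denominators along $\gamma$. The leading coefficient of $\gamma$ is a positive multiple of $\hat v$. Thus every $f_i(\gamma(t))$ is $O(t^\nu)$, while $f_j(\gamma(t))/t^\nu$ has a positive limit. So $\gamma$ is not a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(i) By Theorem~\ref{T1}, it suffices to construct a witness under (P). Let $J$ and $v$ be as in (P). Since the inequalities there are strict, we may assume that $v\in\ri F_J$. Fix $i\in J$ and $x^0\in K$, and put
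\[
S=\{x\in K: d_i(x)\le d_i(x^0)+1\}.
\]
Then $0^+S=F_J$, and each $d_j$ with $j\in J$ is bounded on $S$.

We claim that each $d_k$ with $k\notin J$ is unbounded on $S$. Suppose that $d_k\le B$ on $S$. By Lemma~\ref{Lpoly}(i), $\inf_Kd_i>0$, so $d_k/d_i$ is bounded on $S$. For $x\in K\setminus S$, put $\theta=1/(d_i(x)-d_i(x^0))\in(0,1)$. The point $(1-\theta)x^0+\theta x$ lies in $S$, whence $\theta d_k(x)\le B$ and $d_k(x)\le B\,d_i(x)$. Therefore $k\preceq i$, which contradicts the minimality of $J$.

Let $\gamma$ be the curve given by Lemma~\ref{Lcurve} for $S$ and $v$. Its degree $\nu$ is at most $\Delta$, because $\dim F_J\ge1$. For $j\in J$, the quotient $p_j(\gamma(t))/t^\nu$ has a negative limit and $d_j(\gamma(t))$ is bounded. So $f_j(\gamma(t))\le-\delta t^\nu$ for some $\delta>0$ and all large $t$. For $k\notin J$, we have $d_k(\gamma(t))\to+\infty$, so $f_k(\gamma(t))=o(t^\nu)$. Hence $\gamma$ is a witness.

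(ii) Put $s=\min\{q,n-1\}\ge1$ and $r=n-s$. Take $K=K_{r,s}$, $d_1=1$ and $d_2=1+u_1$. Then $\{1\}$ is a minimal class. All the numerators with $a_1^T\hat v<0<a_2^T\hat v$ satisfy (P). The assertion follows from Theorem~\ref{T1}(i) and Lemma~\ref{Ltower}.
\end{proof}

\begin{remark}
The lower bound does not depend on the details of the definition of a witness. The proof of Lemma~\ref{Ltower} shows that, for every $\bar x\in K$ and every nonconstant polynomial curve in $K$ of degree less than $D^s$, the ratio $G(\bar x,\gamma(t))/L(\bar x,\gamma(t))$ remains bounded as $t\to\infty$.
\end{remark}

\begin{example}
Without polynomial constraints, no degree suffices. Let $K=\{x\in\R^2:x_1\ge0,\ x_2\ge e^{x_1}\}$, $d_1=1$, $d_2=1+x_1$, and $a_{12}<0<a_{22}$. Then (P) holds. The recession cone is $\R_+(0,1)$, and $x_1$ is constant along every polynomial curve in $K$. By the proof of Lemma~\ref{Ltower}, the problem is pathological and has no polynomial witness.
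\end{example}

We now determine how large the set of undetected problems can be. The proof uses the sign symmetry argument of Wendel~\cite{We}.

\begin{theorem}\label{T4}
Let the coefficients of the $m$ numerators be independent standard Gaussian variables.
\begin{itemize}
\item[\rm(i)] For every nonempty closed convex set $K$ and all denominators, the outer probability that {\rm(VP)} is pathological and {\rm(R)} fails is at most $1-2^{1-m}$.
\item[\rm(ii)] Let $s\ge1$, $K=K_{m,s}$, and $d_i=1+u_i$ for $i\in I$. With probability $1-2^{1-m}$, {\rm(VP)} is pathological and has no polynomial witness of degree less than $D^s$. In particular, the bound in {\rm(i)} is attained with $s=1$ and $D=2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Conditions (R) and (N) exclude each other. Indeed, if $v$ and $i$ are as in (R) and $J$ is a minimal class below $i$, then $v\in F_J\setminus\{0\}$ and $J\subset I(v)$, so (N) fails. By Theorem~\ref{T1}, almost surely a pathological problem violates (N). It is therefore enough to prove that
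\begin{equation}\label{prob}
\Pr({\rm R})+\Pr({\rm N})\ge2^{1-m}.
\end{equation}

If the cones $F_i$ are not all equal, then there is $v\ne0$ with $1\le|I(v)|\le m-1$. The inequalities $a_j^Tv<0$, $j\in I(v)$, hold with probability at least $2^{1-m}$, and~\eqref{prob} follows.

Suppose that $F_i=F$ for all $i$. If $F=\{0\}$, then (N) always holds. If $\dim F=1$, fix $v\in F\setminus\{0\}$. With probability $2^{1-m}$, the numbers $a_i^Tv$ are all negative or all positive. In the first case (R) holds. In the second case, (N) holds if $F$ is a ray, and (R) holds if $F$ is a line.

Now let $\dim F\ge2$, and let $\theta$ be the probability that $v\mapsto a_1^Tv$ takes both signs on $F$. The subspace $F^\perp$ and the boundary of the dual cone $F^*$ are null sets. By symmetry, $a_1^Tv$ is positive on $F\setminus\{0\}$ with probability $(1-\theta)/2$. Hence
\begin{equation}\label{probN}
\Pr({\rm N})\ge2^{-m}(1-\theta)^m\ge2^{-m}(1-m\theta).
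\end{equation}
Almost surely, the equations $a_i^Tv=0$ define $m$ distinct hyperplanes in $\spn F$. Let $Z$ be the number of open cells into which they divide $\ri F$. Insert the hyperplanes one at a time. If $a_i^Tv$ takes both signs on $F$, then the $i$th hyperplane meets $\ri F$ in a nonempty relatively open subset of itself. This subset is not covered by the preceding hyperplanes, so at least one cell is split. Thus $\mathbb EZ\ge1+m\theta$.

Each cell corresponds to a sign vector in $\{-1,1\}^m$. By symmetry, all the sign vectors are equally likely to occur. The occurrence of $(-1,\dots,-1)$ implies (R). Therefore
\[
\Pr({\rm R})\ge2^{-m}\,\mathbb EZ\ge2^{-m}(1+m\theta).
\]
Together with~\eqref{probN}, this proves~\eqref{prob}.

(ii) For $i\neq j$, the ratio $d_i/d_j$ is unbounded on $K$. So every singleton is a minimal class, and $F_i=\R_+\hat v$. With probability $1-2^{1-m}$, the numbers $a_i^T\hat v$ include both a negative and a positive one. In that event (P) holds and Lemma~\ref{Ltower} applies, so the problem is pathological and has no polynomial witness of degree less than $D^s$. In particular, (R) fails. By (i), the probability cannot be larger.
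\end{proof}

\section{Conclusions}\label{S6}

We have determined the reach of the ray test of Huong and Yen for generic numerators. On polyhedra, the test misses only a thin set of pathological problems, and this set can have codimension one. Among closed convex sets, generic exactness is equivalent to the exposedness condition in Theorem~\ref{T2}. When that condition fails, the undetected problems can have Gaussian probability as large as $1-2^{1-m}$, but no larger. For convex polynomial constraints, $D^{\min\{q,n-1\}}$ is the optimal worst-case degree of the curves that must replace rays.

Two questions are left open.

\medskip
\noindent\textbf{Question 1.} \emph{If $K$ is a spectrahedron, what degree of polynomial or rational witnesses is needed for generic numerators, in terms of $n$ and the size of the matrices?}

\medskip
\noindent\textbf{Question 2.} \emph{For an arbitrary closed convex set $K$, is $E^{Ge}$ itself dense in $E$ for almost all numerators satisfying {\rm(N)}?}

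\end{document}
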